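# Model Selection and Label Restoration: The Smallest Complexity Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, the best possible complexity penalties for binary classification. Take any classifier and record its predictions on the $n$ training points and on $n$ unlabeled points. Flip these predictions at a random rate, and ask any algorithm to restore them. We prove that eleven times the expected fraction of wrongly restored labels is a valid penalty. Nothing is assumed about the classifier, the way it was trained, or the restoring algorithm.

Conversely, every valid penalty that does not look at the labels is, in expectation, at least the restoration error of some algorithm. One explicit, though uncomputable, restorer matches all computable penalties at once. The resulting oracle inequalities also match those of arbitrary learning rules up to a logarithmic factor, and a factor $\log n/\log\log n$ is unavoidable.

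## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,1\}$ and let $\mu$ be the law of $X$. To avoid questions of measurability, $\mathcal X$ is countable. A classifier $f:\mathcal X\to\{-1,1\}$ has loss $L(f)=\mathbb P[f(X)\ne Y]$. Its empirical loss on an i.i.d. sample $D_n=(X_1,Y_1),\dots,(X_n,Y_n)$ is $\widehat L_n(f)$.

A *penalty* is a bounded function $C(f,X_1^n)$. It may depend on $\mu$ but, unless stated otherwise, not on the labels. It is *valid* if

$$\mathbb E\sup_f\Big(L(f)-\widehat L_n(f)-C(f,X_1^n)\Big)\le 0\tag{1}$$

for every distribution with marginal $\mu$. A minimizer $f_n$ of $\widehat L_n+C$ over a class $\mathcal F$ then satisfies

$$\mathbb EL(f_n)\le\inf_{f\in\mathcal F}\big[L(f)+\mathbb EC(f,X_1^n)\big],\tag{2}$$

so penalties are naturally compared through the function $f\mapsto\mathbb EC(f,X_1^n)$. The usual bounds based on VC dimension, VC entropy, description length and Rademacher averages give valid penalties once a term of order $n^{-1/2}$ is added.

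Bartlett, Boucheron, and Lugosi [3] and Koltchinskii [13] showed that a penalty can be measured by an experiment: flip half of the labels and see how well a model class fits them. This leaves two questions.

- **Is there a best penalty?** The experiment depends on a choice of classes, and it charges every member of a class the same price.
- **Can a penalty be measured without exact optimization?** An optimizer that fails to fit the flipped labels reports a penalty that is too small.

We answer both questions with a different experiment. The labels to be flipped are the classifier's own predictions, and we measure how well they can be recovered. A poor algorithm now makes the penalty larger, so every algorithm gives a valid bound. A good algorithm gives, up to a constant, the smallest penalty possible.

Section 2 proves these two statements, along with a faster bound for small losses and a converse for label-dependent penalties. Section 3 treats three restorers: empirical loss minimization, minimum description length, and a universal one. Section 4 proves the information inequality behind the main theorem. Section 5 compares penalization with arbitrary learning rules. Table 1 collects the notation.

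| Symbol | Meaning |
|---|---|
| $W$ | the $n$ training points and $n$ unlabeled points, shuffled |
| $f(x)$ | the vector $(f(x_1),\dots,f(x_N))$ |
| $u^s$ | the sign vector $u$, each entry flipped independently with probability $(1-s)/2$ |
| $\rho_s(f,x)$ | expected fraction of errors in restoring $f(x)$ from $f(x)^s$ |
| $\rho(f,x)$ | restoration error, $\int_0^1\rho_s(f,x)\,ds$ |
| $\bar\rho(f)$ | $\mathbb E[\rho(f,W)\mid X_1^n]$ |

Table 1: Notation.

For localized penalties, see Lugosi and Wegkamp [16] and Bartlett, Bousquet, and Mendelson [4]. Bounds based on codes, priors or information are given by Audibert and Bousquet [2], Blum and Langford [5], Sefidgaran and Zaidi [20], and Steinke and Zakynthinou [22]. Kääriäinen [12] and Hsu, Ji, Telgarsky, and Wang [9] transfer a bound from one classifier to a nearby one. Retraining on perturbed labels is used by Garg, Balakrishnan, Kolter, and Lipton [7], Wainwright [23], and Hu and Simchi-Levi [10], under assumptions on the training procedure. Sharma, Goyal, Choudhury, and Netrapalli [21] observed empirically that networks which are easy to imitate tend to generalize.

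The closest mathematical work is the information-theoretic approach to majorizing measures of Liu [14], Zadik [24], and Liu and Zadik [15]. It relates the expected supremum of a Gaussian or Bernoulli process to an area under a rate–distortion or Bayes risk curve. That principle is theirs. What is added here is a version for flipped labels that applies to individual classifiers and arbitrary algorithms, with exponential tails, and the resulting description of all valid penalties. Chaining with mutual information is due to Asadi, Abbe, and Verdú [1], and chaining along noisy copies to Zhou, Tian, and Liu [25].

## 2 Penalization by restoration errors

A *restorer* is a possibly randomized map $A$, measurable in $s$, that takes a level $s\in[0,1]$, points $x\in\mathcal X^N$ and signs $z\in\{-1,1\}^N$, and returns a vector in $\{-1,1\}^N$. It is chosen independently of the data. Define

$$\rho_s(f,x)=\frac1N\sum_{i=1}^N\mathbb P\big[A(s,x,f(x)^s)_i\ne f(x_i)\big],\qquad \rho(f,x;\gamma)=\int_\gamma^1\rho_s(f,x)\,ds,$$

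where the probability is over the flips and the randomness of $A$. The *restoration error* is $\rho(f,x)=\rho(f,x;0)$. It corresponds to a flip probability drawn uniformly from $[0,1/2]$, and it can be estimated by Monte Carlo.

Let $X_1',\dots,X_n'$ be further independent points from $\mu$, and let $W$ list all $N=2n$ points in uniformly random order. Write $\bar\rho(f)$ and $\bar\rho(f;\gamma)$ for the conditional expectations of $\rho(f,W)$ and $\rho(f,W;\gamma)$ given $X_1^n$. Computing $\bar\rho$ requires sampling from $\mu$, while $\rho(f,W)$ needs only the $n$ unlabeled points.

**Theorem 1** *For every restorer, every distribution and all $\epsilon>0$, the following hold.*

*(a) The penalty $11\bar\rho$ is valid, and*

$$\mathbb P\big[\exists f:\ L(f)>\widehat L_n(f)+11\bar\rho(f)+\epsilon\big]\le e^{-n\epsilon^2/3}.$$

*(b) If $\widehat f$ is any classifier computed from $D_n$, then*

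$$\mathbb P\big[L(\widehat f)>\widehat L_n(\widehat f)+11\rho(\widehat f,W)+\epsilon\big]\le2e^{-n\epsilon^2/8}.$$

In (a), $f$ ranges over all classifiers. The constant 11 cannot be replaced by a number below 4. The restorer that returns $z$ has $\rho=1/4$ for every $f$, while $L(f)-\widehat L_n(f)$ can be arbitrarily close to 1.

When the loss is small, the noisiest levels can be dropped.

**Theorem 2** *For every restorer, $0<\gamma<1/4$ and $\epsilon>0$,*

$$\mathbb P\big[\exists f:\ (1-4\gamma)L(f)>(1+4\gamma)\widehat L_n(f)+11\bar\rho(f;\gamma)+\epsilon\big]\le e^{-8\gamma n\epsilon/3}.$$

**Proof of Theorems 1 and 2.** Give the points $X_i'$ their unobserved labels, and let $L_n'$ be the empirical loss on them. Condition on the shuffled labeled sequence $(x_i,y_i)_{i\le N}$. Put $\tau_i=1$ at the training positions, $\tau_i=-1$ elsewhere, and $G_i=\tau_iy_i$. Then

$$L_n'(f)-\widehat L_n(f)=\frac1N\langle G,f(x)\rangle,\qquad\langle G,y\rangle=0 .$$

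By exchangeability, $\tau$ is uniform among sign vectors with sum zero. It can be generated by drawing a uniform perfect matching and giving each pair opposite random signs. Since $\cosh(a-b)\le e^{a^2+b^2}$, the law $P_0$ of $G$ satisfies

$$\mathbb E_{P_0}e^{\langle\theta,G\rangle}\le e^{|\theta|^2}\quad\text{for all }\theta\in\mathbb R^N.\tag{3}$$

Fix $c\in\{0,y\}$ and $0<\gamma\le3/4$, and set $\lambda=8\gamma n/3$. Define

$$\Psi(G)=\max_f\Big(\frac1N\langle G,f(x)\rangle-\frac{2\gamma}N|f(x)-c|^2-11\rho(f,x;\gamma)\Big).$$

The expression depends on $f$ only through $f(x)$. Let $f_G$ attain the maximum and put $F=f_G(x)$.

Let $G$ have any law $Q\ll P_0$. Conditional expectation minimizes squared error, so comparison with the restorer gives

$$\mathbb E\big|F-\mathbb E[F\mid F^s]\big|^2\le\mathbb E|F-A(s,x,F^s)|^2=4N\,\mathbb E\rho_s(f_G,x).$$

Theorem 6 below, together with $32/3\le11$, now yields $\lambda\mathbb E_Q\Psi\le\mathrm{KL}(Q\|P_0)$. For $Q\propto e^{\lambda\Psi}P_0$ we have $\lambda\mathbb E_Q\Psi-\mathrm{KL}(Q\|P_0)=\log\mathbb E_{P_0}e^{\lambda\Psi}$. Removing the conditioning,

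$$\mathbb Ee^{\lambda\Psi}\le1.\tag{4}$$

First take $c=0$, and let $S=\sup_f\big(L_n'(f)-\widehat L_n(f)-11\rho(f,W)\big)$. Then $S\le\Psi+2\gamma$, so

$$\mathbb Ee^{\lambda S}\le e^{3\lambda^2/(4n)}\qquad(0<\lambda\le2n).$$

By Jensen's inequality, the same bound holds for

$$\sup_f\big(L(f)-\widehat L_n(f)-11\bar\rho(f)\big)\le\mathbb E[S\mid D_n].$$

Letting $\lambda\to0$ proves validity. Taking $\lambda=2n\epsilon/3$ proves the tail bound in (a), since only $\epsilon\le1$ matters.

The event in (b) implies $S>3\epsilon/4$ or $L(\widehat f)-L_n'(\widehat f)>\epsilon/4$. The first has probability at most $e^{-3n\epsilon^2/16}$. The second has probability at most $e^{-n\epsilon^2/8}$, by Hoeffding's inequality.

Next take $c=y$. Since $|f(x)-y|^2/N=2\big(\widehat L_n(f)+L_n'(f)\big)$,

$$\Psi=\max_f\big((1-4\gamma)L_n'(f)-(1+4\gamma)\widehat L_n(f)-11\rho(f,W;\gamma)\big).$$

Theorem 2 follows from (4), Jensen's inequality given $D_n$, and Markov's inequality. ∎

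Part (b) is an error estimate of the kind required by Assumption 1 of [3], so their selection argument applies.

**Corollary 1** *Let $\widehat f_1,\widehat f_2,\dots$ be arbitrary classifiers computed from $D_n$, and let $\rho^{(k)}$ be the error of an arbitrary restorer $A_k$. Let $f_n$ be the $\widehat f_k$ that minimizes*

$$\tilde L_k=\widehat L_n(\widehat f_k)+11\rho^{(k)}(\widehat f_k,W)+4\sqrt{\log k/n}.$$

*Then $\mathbb EL(f_n)\le\inf_k\mathbb E\tilde L_k+5/\sqrt n$.*

**Proof.** Let $Z=\sup_k(L(\widehat f_k)-\tilde L_k)$. Theorem 1(b) gives

$$\mathbb P[Z>\epsilon]\le\sum_k2k^{-2}e^{-n\epsilon^2/8}\le4e^{-n\epsilon^2/8}.$$

Integrating, $\mathbb EZ_+^2\le8\log(4e)/n<25/n$. Finally, $L(f_n)\le\inf_k\tilde L_k+Z$. ∎

We turn to the converse.

**Theorem 3** *For every penalty $C$ there is a restorer with the following property. If (1) holds for the marginal $\mu$ when the labels are independent fair signs, then*

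$$\mathbb E\rho(f,W)\le\mathbb EC(f,X_1^n)\quad\text{for every }f.$$

Theorems 1 and 3 together describe all valid penalties. Up to the factor 11, and with no remainder term, a function of $f$ bounds the expectation of a valid penalty if and only if it bounds the expected error of a restorer.

**Proof.** For $x\in\mathcal X^n$ and $z\in\{-1,1\}^n$, put

$$\Phi_x(z)=\sup_f\Big(\frac1{2n}\langle z,f(x)\rangle-C(f,x)\Big),\qquad\beta(x)=\mathbb E\Phi_x(\sigma),\tag{5}$$

where $\sigma$ is uniform on $\{-1,1\}^n$. For fair labels, $L(f)-\widehat L_n(f)=\frac1{2n}\sum_iY_if(X_i)$, so the hypothesis says $\mathbb E\beta(X_1^n)\le0$.

Let $z^{i,\pm}$ be $z$ with its $i$th entry set to $\pm1$. Changing one entry changes $\Phi_x$ by at most $1/n$, so

$$a_i(z)=n\big(\Phi_x(z^{i,+})-\Phi_x(z^{i,-})\big)\in[-1,1].$$

On $n$ points, the restorer outputs at position $i$ a random sign with mean $a_i(z)$. This way of predicting from a potential goes back to Cover [6]; see also [19].

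The expectation of $\Phi_x(z)$ for independent signs is multilinear in their means. Hence

$$\frac d{ds}\mathbb E\Phi_x(f(x)^s)=\frac1{2n}\sum_if(x_i)\,\mathbb Ea_i(f(x)^s)=\frac12-\rho_s(f,x).$$

Integrate over $[0,1]$ and use $\Phi_x(f(x))\ge\frac12-C(f,x)$. This gives, for all $f$ and $x$,

$$\rho(f,x)\le C(f,x)+\beta(x).\tag{6}$$

On $W$, apply this restorer to the first and the last $n$ points separately. Each half is distributed as $X_1^n$, so taking expectations in (6) finishes the proof. ∎

The converse extends to label-dependent penalties that control the discrepancy with a ghost sample. The restorer then needs a labeled sample of its own. Theorems 1 and 2 apply to such a restorer by conditioning on that sample.

**Theorem 4** *Let $C(f,D_n)$ be bounded. There is a restorer, using an independent copy $D^0$ of $D_n$, such that for every distribution satisfying*

$$\mathbb E\sup_f\big(|L_n'(f)-\widehat L_n(f)|-C(f,D_n)\big)\le0$$

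*we have $\mathbb E\rho(f,W)\le4\,\mathbb EC(f,D_n)+1/(2\sqrt n)$ for every $f$.*

**Proof.** Condition on $D^0$. Let $c(f)=C(f,D^0)$, let $b(f)$ be the empirical loss on $D^0$, and put

$$\delta=\mathbb E\sup_f\big(|\widehat L_n(f)-b(f)|-c(f)\big).$$

Jensen's inequality gives $|L(f)-b(f)|\le c(f)+\delta$. Therefore $\mathbb E\sup_f(|\widehat L_n(f)-L(f)|-2c(f))\le2\delta$.

Let $\ell_i(f)$ indicate that $f(X_i)\ne Y_i$. By Jensen's inequality again, the last bound persists when $\widehat L_n(f)-L(f)$ is replaced by $\frac1n\sum_{i\in I}(\ell_i(f)-L(f))$, for any set $I$. Split the indices according to independent fair signs $\sigma_i$, and use $|L(f)-\frac12|\le\frac12$. We obtain

$$\mathbb E\sup_f\Big(\frac1n\sum_i\sigma_i\big(\ell_i(f)-\tfrac12\big)-4c(f)\Big)\le4\delta+\frac1{2\sqrt n}.$$

Since $\ell_i(f)-\frac12=-Y_if(X_i)/2$, the left side is $\mathbb E\beta(X_1^n)$ for the penalty $4c$. Apply (6) and average over $D^0$. By hypothesis, $\mathbb E\delta\le0$. ∎

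## 3 Applications

### 3.1 Empirical loss minimization, exact or not

The natural restorer is the training algorithm itself, run on the flipped labels. By Theorem 1, the resulting estimate is valid however badly the algorithm optimizes. When it optimizes exactly, we recover the Rademacher penalty of [3] up to a constant.

**Proposition 1** *Let the restorer return any $h(x)$, $h\in\mathcal F$, having the fewest disagreements with $z$. Then for all $x\in\mathcal X^N$ and $f\in\mathcal F$,*

$$\rho(f,x)\le\frac32M,\qquad\text{where } M=\mathbb E\sup_{h\in\mathcal F}\frac1N\langle\sigma,h(x)\rangle .$$

**Proof.** Let $H(z)=\max_{h\in\mathcal F}\langle h(x)-f(x),z\rangle$ and $\Delta(s)=\mathbb EH(f(x)^s)$. Then $\Delta(0)=NM$ and $\Delta(1)=0$. Let $k$ and $k'$ count the restorer's errors at unflipped and flipped positions, so that $H(z)=2k'-2k$.

Changing $z_i$ from $f(x_i)$ to $-f(x_i)$ never decreases $H$. It increases $H$ by 4 if the restorer erred at $i$ before the change. Thus $-\Delta'(s)\ge2\mathbb Ek$. It follows that $\Delta\le NM$ and $\int_0^12\mathbb Ek\,ds\le NM$. The total number of errors is $k+k'=2k+H(z)/2$. ∎

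No model class is needed, however. If any learning algorithm imitates $\widehat f$ with error $\rho_s\le a(ns^2)^{-\alpha}$ for some $\alpha<1/2$, the penalty is at most $11a\,n^{-\alpha}/(1-2\alpha)$. The bound on overfitting then has the same exponent as the imitator's learning curve.

### 3.2 Description length and VC entropy

Let $\pi$ be a distribution on $\{-1,1\}^N$, which may depend on $x$, and put $\ell=-\log\pi(f(x))$. Let $p_s(z\mid u)$ be the probability that $u^s=z$. Let the restorer maximize $\pi(u)^2p_s(z\mid u)$ over $u$.

Apply Markov's inequality to the square root of the likelihood ratio. A vector $u$ at Hamming distance $k$ from $f(x)$ is returned with probability at most $\pi(u)e^{\ell}(1-s^2)^{k/2}$. Hence $k$ or more errors occur with probability at most $e^{\ell-s^2k/2}$. With $N=2n$ this gives $\rho_s\le\min\{1,(\ell+1)/(ns^2)\}$, and so

$$\rho(f,x)\le2\sqrt{\frac{\ell+1}n},\qquad\rho(f,x;\gamma)\le\frac{\ell+1}{\gamma n}.$$

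Theorems 1 and 2 therefore contain the slow-rate and fast-rate description length bounds. When $\pi$ is uniform on the labelings produced by a class, $\ell$ is its VC entropy on $x$.

### 3.3 A universal penalty

Let $K(z\mid x)$ be plain conditional Kolmogorov complexity, with $\mathcal X$ identified with a set of integers. For $x\in\mathcal X^n$, define

$$\mathcal R_x=\{z\in\{-1,1\}^n:K(z\mid x)\ge n-1\},\qquad U(f,x)=\max_{z\in\mathcal R_x}\frac1{2n}\langle z,f(x)\rangle .$$

The quantity $U$ is a Rademacher complexity for a single classifier: it measures the best agreement of $f$ with an incompressible labeling. Let $A^*$ be the restorer that Theorem 3 builds from $U$, and let $\rho^*$ be its error. The restorer $A^*$ does not depend on $\mu$. It serves as a benchmark only, because $K$ is not computable.

Call a penalty, defined for all $n$, *computable* if $\Phi_x(z)$ in (5) can be computed to any precision from $(x,z)$.

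**Theorem 5** *The penalty $11\bar\rho^*$ is valid for every $\mu$. For every computable penalty $C$ there is a constant $\kappa$ such that, for all $n$ and $\mu$ for which $C$ is valid, and for all $f$,*

$$\mathbb E\rho^*(f,W)\le\mathbb EC(f,X_1^n)+\frac\kappa{\sqrt n}.$$

By (2), one rule thus satisfies the oracle inequalities of all computable valid penalties simultaneously, with each penalty multiplied by 11 and increased by $O(n^{-1/2})$.

**Proof.** Validity is Theorem 1. Let $d(z)$ be the Hamming distance from $z$ to $\mathcal R_x$. By counting programs, $\mathcal R_x$ contains at least half of the cube. The Efron–Stein inequality then gives

$$\tfrac12(\mathbb Ed(\sigma))^2\le\operatorname{Var}d(\sigma)\le n/4.$$

The function (5) associated with $U$ is at most $d(z)/n$. So by (6),

$$\rho^*(f,x)\le U(f,x)+1/\sqrt{2n}.$$

Now let $\Phi$ and $\beta$ belong to $C$. We argue as for Martin-Löf's universal test [17]. By McDiarmid's inequality, the set

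$$\{z:\Phi_x(z)>\beta(x)+\sqrt{j/n}\}$$

has at most $2^ne^{-2j}\le2^{n-j}$ elements. It can be enumerated from $x$ and $j$, so its elements satisfy $K(z\mid x)\le n-j+2\log_2j+O(1)$, with a constant depending only on $C$.

For a suitable $j$, also depending only on $C$, this set is therefore disjoint from $\mathcal R_x$. Consequently

$$U(f,x)\le C(f,x)+\beta(x)+\sqrt{j/n}.$$

Take expectations and use $\mathbb E\beta(X_1^n)\le0$. ∎

## 4 An information inequality

Let $(G,F)$ be an arbitrarily dependent pair of random vectors in $\{-1,1\}^N$. Form $F^s$ with flips independent of $(G,F)$, and put

$$v(s)=\mathbb E\big|F-\mathbb E[F\mid F^s]\big|^2 .$$

The function $v$ is nonincreasing, since a noisier copy can be simulated from a cleaner one.

**Theorem 6** *Let $P_0$ satisfy (3), and let $D$ be the Kullback–Leibler divergence of the law of $G$ from $P_0$. For all $c\in\mathbb R^N$ and $0<\gamma\le3/4$,*

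$$\mathbb E\langle G,F-c\rangle\le\frac{3D}{4\gamma}+2\gamma\,\mathbb E|F-c|^2+\frac83\int_\gamma^1v(s)\,ds.$$

We need a binary counterpart of the Gaussian identity of Guo, Shamai, and Verdú [8]. The differentiation in its proof is that of the generalized area theorem [18]. Write $w(t)=v(\tanh t)$.

**Lemma 1** *The mutual information satisfies $I(F;F^{\tanh t})\le\int_0^tr\,w(r)\,dr$ for all $t\ge0$.*

**Proof.** Give coordinate $i$ its own level $s_i$, call the noisy vector $Z$, and let $u_i=\mathbb E[F_i\mid Z_{-i}]$. With $\varphi(z)=\int_0^z\operatorname{artanh}$, the chain rule gives

$$I(F;Z)=I(F;Z_{-i})+\mathbb E[\varphi(s_i)-\varphi(s_iu_i)].$$

Neither the first term nor the law of $u_i$ depends on $s_i$. So along the diagonal,

$$\frac d{ds}I(F;F^s)=\sum_i\mathbb E[\operatorname{artanh}s-u_i\operatorname{artanh}(su_i)].$$

For $|u|\le1$,

$$\operatorname{artanh}s-u\operatorname{artanh}(su)=\int_0^s\frac{(1-u^2)\,dz}{(1-z^2)(1-z^2u^2)}\le\frac{1-u^2}{1-s^2u^2}\operatorname{artanh}s .$$

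By Bayes' rule, $\mathbb E[F_i\mid Z]=(u_i+sZ_i)/(1+su_iZ_i)$. Averaging the conditional variance over $Z_i$ gives

$$v(s)=(1-s^2)\sum_i\mathbb E\frac{1-u_i^2}{1-s^2u_i^2}.$$

Thus $\frac d{ds}I(F;F^s)\le v(s)\operatorname{artanh}(s)/(1-s^2)$. Substitute $s=\tanh r$ and integrate. ∎

**Proof of Theorem 6.** Put $\alpha=4\gamma/3$, $V=\mathbb E|F-c|^2$, and $t_j=\alpha+(1-\alpha)j/M$ for $j=0,\dots,M$. By adding flips successively, construct a Markov chain

$$G\to F\to Z_M\to\cdots\to Z_0$$

in which $Z_j$ is a copy of $F$ at level $\tanh t_j$. Then $g_j=\mathbb E[G\mid Z_j]$ and $m_j=\mathbb E[F\mid Z_j]$ are martingales for the filtration generated by $Z_0,Z_1,\dots$. Orthogonality of increments gives

$$\mathbb E\langle G,F-c\rangle=\mathbb E\langle G,F-m_M\rangle+\mathbb E\langle g_0,m_0-c\rangle+\sum_{j=1}^M\mathbb E\langle g_j-g_{j-1},m_j-m_{j-1}\rangle .$$

Because $F$ and $G$ are sign vectors, the first term is at most

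$$\sum_i\mathbb E|F_i-m_{M,i}|=\sum_i\mathbb E(1-F_im_{M,i})=w(1).$$

In the remaining terms use $\langle p,q\rangle\le|p|^2/(4t_j)+t_j|q|^2$. With $a_j=\mathbb E|g_j|^2$ and $a_{-1}=0$,

$$\begin{aligned}\mathbb E\langle G,F-c\rangle&\le\sum_{j=0}^M\frac{a_j-a_{j-1}}{4t_j}+w(1)+\alpha\big(V-w(\alpha)\big)+\sum_{j=1}^Mt_j\big(w(t_{j-1})-w(t_j)\big)\\&=\sum_{j=0}^M\frac{a_j-a_{j-1}}{4t_j}+\alpha V+\sum_{j=1}^M(t_j-t_{j-1})\,w(t_{j-1}).\end{aligned}\tag{7}$$

It remains to bound the $a_j$. If a law $Q$ has mean $g$, then (3) and the Donsker–Varadhan inequality give $\langle\theta,g\rangle-|\theta|^2\le\mathrm{KL}(Q\|P_0)$. The choice $\theta=g/2$ shows that $|g|^2\le4\,\mathrm{KL}(Q\|P_0)$. Applying this to the law of $G$ given $Z_j$,

$$\begin{aligned}\frac{a_j}4&\le D+I(G;Z_j)\\&\le D+I(F;Z_j)&&\text{(by data processing)}\\&\le D+\frac{\alpha^2V}2+\int_\alpha^{t_j}t\,w(t)\,dt=:b_j&&\text{(by Lemma 1 and }w\le V).\end{aligned}$$

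The $t_j$ are nondecreasing, so each $a_j$ has a nonnegative coefficient in the first sum of (7). That sum is therefore at most

$$\frac{b_0}\alpha+\sum_{j=1}^M\frac{b_j-b_{j-1}}{t_j}\le\frac D\alpha+\frac{\alpha V}2+\int_\alpha^1w(t)\,dt .$$

Letting $M\to\infty$ in (7) gives

$$\mathbb E\langle G,F-c\rangle\le\frac D\alpha+\frac32\alpha V+2\int_\alpha^1w(t)\,dt.$$

Finally, $\tanh t\ge3t/4$ on $[0,1]$, so $\int_\alpha^1w\le\frac43\int_\gamma^1v$. ∎

## 5 Comparison with arbitrary learning rules

An oracle inequality need not come from a valid penalty. It might come from cross-validation or from aggregation, for example. The next theorem shows how much such methods can gain.

**Theorem 7** *(a) Suppose a rule $g_n$ satisfies $\mathbb EL(g_n)\le L(f)+r(f)$ for every $f$ and every distribution with marginal $\mu$, where $0<r(f)\le1$. Then some restorer has*

$$\mathbb E\rho(f,W)\le r(f)\log\frac e{r(f)}\quad\text{for every }f.$$

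*(b) There are constants $c_1,c_2>0$ such that, for all large $n$, there exist a marginal $\mu$, a finite class $\mathcal F$ and a rule $g_n$ with*

$$\mathbb EL(g_n)\le\min_{f\in\mathcal F}L(f)+c_1n^{-1/6}$$

*for every distribution with marginal $\mu$, while every valid penalty has*

$$\max_{f\in\mathcal F}\mathbb EC(f,X_1^n)\ge c_2\,n^{-1/6}\frac{\log n}{\log\log n}.$$

**Proof of (a).** Train $g_n$ on each half of $W$ and use it to label the other half. At level $s$, each half is an i.i.d. sample from a distribution under which $L(g)-L(f)=s\,\mu\{g\ne f\}$. Hence $\mathbb E\rho_s(f,W)\le\min\{1,r(f)/s\}$. Integrate over $s$. ∎

The rest of this section proves (b). The construction uses the fact that a high-dimensional signal can be detected well before it can be estimated [11].

### 5.1 The learning problem

Set

$$J=\Big\lfloor\frac{\log n}{100\log\log n}\Big\rfloor,\quad q=J^5,\quad d=\lceil n^{2/3}\rceil,\quad r=\sqrt{d/n},\quad p_j=q^{-j},\quad d_j=dq^j .$$

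Then $p_jd_j=d$ and $q^J\le n^{1/20}$. Also $np_j/d_j\to\infty$ uniformly over $j\le J$.

Let $\mathcal U_j=\prod_{i<j}\{-1,1\}^{d_i}$ be the set of *prefixes* of level $j$. The domain consists of disjoint regions $1,\dots,J$ and a point $x_0$. A point of region $j$ is a table $(a_u,b_u)_{u\in\mathcal U_j}$ of cells $a_u\in\{1,\dots,d_j\}$ and signs $b_u$. The marginal is uniform on region $j$ with total mass $p_j$, and $x_0$ has the remaining mass.

For $u\in\mathcal U_j$ and $w\in[-1,1]^{d_j}$, let $h_{u,w}$ equal $b_uw(a_u)$ on region $j$ and zero elsewhere. Functions with different prefixes are orthogonal in $L^2(\mu)$. The class $\mathcal F$ consists of

$$f_v=\mathbf 1_{\{x_0\}}+\sum_{j=1}^Jh_{v_{<j},v_j},\qquad v\in\prod_{j\le J}\{-1,1\}^{d_j}.$$

Write $\operatorname{cor}(h)=\mathbb E[Yh(X)]$. Randomly rounding a $[-1,1]$-valued function $h$ gives a classifier with expected loss $(1-\operatorname{cor}(h))/2$. We have $\operatorname{cor}(h_{u,w})=\langle w,\theta_u\rangle$ for a vector $\theta_u$ with $|\theta_u(a)|\le p_j/d_j$.

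### 5.2 Every valid penalty is large

Let the labels be fair signs, and choose $V_1,V_2,\dots$ in turn. With $u=V_{<j}$, let $V_j(a)$ be the sign of $\sum Y_ib_u(X_i)$, summed over sample points of region $j$ with $a_u=a$. Break ties by fair coins.

Given $X_1^n$ and $V_{<j}$, these signs are independent and fair. So $V$ is uniform and independent of $X_1^n$.

Each such sum $S$ has $\mathbb ES^2=\nu:=np_j/d_j$ and $\mathbb ES^4\le\nu+3\nu^2\le4\nu^2$. Hölder's inequality gives $\mathbb E|S|\ge\sqrt\nu/2$. By (1),

$$\mathbb EC(f_V,X_1^n)\ge\mathbb E\big[L(f_V)-\widehat L_n(f_V)\big]\ge\frac1{2n}\sum_{j=1}^J\frac{d_j}2\sqrt{\frac{np_j}{d_j}}=\frac{Jr}4 .$$

By independence, some fixed $f\in\mathcal F$ has $\mathbb EC(f,X_1^n)\ge Jr/4$.

### 5.3 A rule with small excess loss

Now fix any distribution with marginal $\mu$. Call a prefix *active* if $\|\theta_u\|_1\ge r/J$. Let $f_v$ be optimal in $\mathcal F$, and let $u^*$ be its longest active prefix, if there is one. The levels beyond that of $u^*$ (all levels, if there is none) contribute at most $r$ to $\operatorname{cor}(f_v)$.

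The rule splits the data into three parts of size $m=\lfloor n/3\rfloor$.

**Fitting.** Use a Poisson$(m/2)$ number of points from the first part. This number exceeds $m$ with probability $o(r)$, so we may analyze the rule as if the supply were unlimited. For $u\in\mathcal U_j$, let $S_u(a)$ be the sum of $Y_ib_u(X_i)$ over cell $a$.

For fixed $u$, these sums are independent. Each is a difference of independent Poisson variables, with variance $\lambda=mp_j/(2d_j)\ge1$ and mean $z=m\theta_u(a)/2$. Let $\psi(t)$ be $t/(4\sqrt\lambda)$ clipped to $[-1,1]$, and put $h_u=h_{u,w}$ with $w(a)=\psi(S_u(a))$.

For such a sum $S$, the function $z\mapsto\mathbb E\psi(S)$ is odd and has derivative $\frac12\mathbb E[\psi(S+1)-\psi(S-1)]\ge0$. When $|z|\le\sqrt\lambda$, Chebyshev's inequality gives $|S|\le3\sqrt\lambda$ with probability at least $3/4$, so the derivative is at least $3/(16\sqrt\lambda)$. Since $|z|/\sqrt\lambda\ge|\theta_u(a)|d_j/(3r)$,

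$$\mathbb E\operatorname{cor}(h_u)\ge\frac3{16}\sum_a|\theta_u(a)|\min\Big\{1,\frac{|\theta_u(a)|d_j}{3r}\Big\}.$$

Take $u=u^*$ and $T=\|\theta_u\|_1\ge r/J$. Cells with $|\theta_u(a)|\ge T/(2d_j)$ carry at least half of $T$, so the expectation is at least $T/(64J)$. The variance is at most $\sum_a\theta_u(a)^2\le T/d$.

Put $\tau=r/(384J^2)$. By Chebyshev's inequality, $\operatorname{cor}(h_{u^*})\ge3\tau$ except with probability $O(J^3/(dr))=o(r)$.

**Screening.** Keep each prefix $u$ for which $h_u$ has empirical correlation at least $2\tau$ on the second part. At level $j$, the summands have variance at most $p_j$, and $\tau\le p_j$. By Bernstein's inequality, an empirical correlation is wrong by more than $\tau$ with probability at most

$$2e^{-m\tau^2/(4p_j)}\le2e^{-cd_j/J^4},$$

for an absolute constant $c>0$. Since $\log|\mathcal U_j|\le2d_j/J^5$, with probability $1-o(r)$ this happens for no prefix.

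Then $u^*$ is kept, and every kept prefix has $\operatorname{cor}(h_u)\ge\tau$. The $h_u$ are orthogonal and have norm at most 1. By Bessel's inequality, at most $\tau^{-2}\le n$ prefixes are kept.

**Selecting.** For a kept $u\in\mathcal U_j$, put $g_u=\mathbf 1_{\{x_0\}}+\sum_{i<j}h_{u_{<i},u_i}$. The candidates are $\mathbf 1_{\{x_0\}}$ and all functions $g_u+h_{u,w}$ with $u$ kept and $w\in\{-1,1\}^{d_j}$. One of them has correlation at least $\operatorname{cor}(f_v)-r$. Return the random rounding of the candidate with the largest empirical correlation on the third part.

There are at most $n$ functions $g_u$. At level $j$ there are at most $n2^{d_j}$ functions $h_{u,w}$, each with second moment $p_j$. By the inequalities of Hoeffding and Bernstein, with probability $1-o(r)$ every candidate's correlation is estimated to within

$$O\Big(\sqrt{\frac{\log n}n}+\max_{j\le J}\Big[\sqrt{\frac{p_jd_j}n}+\frac{d_j}n\Big]\Big)=O(r).$$

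The failure events have total probability $o(r)$, and the loss is at most 1. The expected excess loss is therefore $O(r)$, which proves (b). ∎

Parts (a) and (b) differ by a factor $\log\log n$. We do not know which of them is sharp.

## References

Entries marked † are cited from memory, and their details have not been checked. No proof above relies on them.

[1] A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

[2] J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8, 2007.

[3] P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48, 2002.

[4] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33, 2005.

[5] A. Blum and J. Langford. PAC-MDL bounds. *COLT*, 2003.

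[6] T. M. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.

[7] S. Garg, S. Balakrishnan, J. Z. Kolter, and Z. C. Lipton. RATT: Leveraging unlabeled data to guarantee generalization. *ICML*, 2021.

[8] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51, 2005.

[9] D. Hsu, Z. Ji, M. Telgarsky, and L. Wang. Generalization bounds via distillation. *ICLR*, 2021.

[10] H. Hu and D. Simchi-Levi. Interleaved resampling and refitting: data and compute-efficient evaluation of black-box predictors. arXiv:2603.14218, 2026.

[11] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] M. Kääriäinen. Generalization error bounds using unlabeled data. *COLT*, 2005.

[13] V. Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47, 2001.

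[14] † J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.

[15] † J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. Preprint, 2026.

[16] G. Lugosi and M. Wegkamp. Complexity regularization via localized random penalties. *Annals of Statistics*, 32, 2004.

[17] P. Martin-Löf. The definition of random sequences. *Information and Control*, 9, 1966.

[18] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke. The generalized area theorem and some of its consequences. *IEEE Transactions on Information Theory*, 55, 2009.

[19] A. Rakhlin and K. Sridharan. A tutorial on online supervised learning with applications to node classification in social networks. arXiv:1608.09014, 2016.

[20] M. Sefidgaran and A. Zaidi. Data-dependent generalization bounds via variable-size compressibility. arXiv:2303.05369, 2023.

[21] † R. A. Sharma, N. Goyal, M. Choudhury, and P. Netrapalli. Learnability of learned neural networks. Preprint, 2018.

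[22] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[23] † M. J. Wainwright. Wild refitting for black box prediction. Preprint, 2025.

[24] † I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.

[25] R. Zhou, C. Tian, and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. *ISIT*, 2022.
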